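\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\qed}{\hfill$\Box$\medskip}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{The optimal size of the perturbation in\\ Talagrand's positivity principle.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Panchenko's form, Talagrand's positivity principle says that a random change of
density $e^{g}$, chosen without knowing the measure on the unit sphere of $\Reals^N$ to
which it is applied, makes negative overlaps unlikely. We determine how large $g$ has to be.
The smallest bound on $\sup|g|$ that allows one, in every dimension, to bring the probability of an
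overlap below $-\eps$ down to $\delta$ is of order $1/(\eps\delta^2)$. The upper bound
is attained by an explicit perturbation, built from Poisson-Dirichlet mixtures of Gaussian external fields,
and its proof does not use the Ghirlanda-Guerra identities. The lower bound holds for all
perturbations. We also find the optimal order of every fractional moment of the Gibbs
probability of negative overlaps, and this shows that the probability is typically exponentially small.
As an application, Guerra's bound holds for odd $p$-spin interactions with an error $O(N^{-1/3})$.
\end{abstract}
\vspace{0.5cm}

\section{Introduction.}

Let $S$ be the unit sphere of $\Reals^N$. For a probability measure $\nu$ on $S$, a bounded measurable
function $g:S\to\Reals$ and $0<\eps\leq 1$, we write
$$
d\nu_g=\frac{e^{g}\,d\nu}{\int e^{g}\,d\nu}
\qquad\mbox{and}\qquad
P_\eps(\nu,g)=\nu_g^{\otimes 2}\bigl\{z^1\cdot z^2\leq-\eps\bigr\}.
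$$
The letter $L$ denotes absolute constants, which may differ from one occurrence to the next, and
$\e X^\lambda$ stands for $\e(X^\lambda)$.

Talagrand's positivity principle (\cite{SG}, Section 6.6) concerns the perturbation
\begin{equation}
g(z)=v\sum_{p\geq1}2^{-p}x_p\,g_p(z),
\label{Tal}
\end{equation}
where $g_p$ is a centered Gaussian process with covariance $(z^1\cdot z^2)^p$, $x_p$ is uniform on $[0,1]$,
and all of them are independent. Panchenko (\cite{P07}, Theorem 1) showed that for each $\eps$
there is $v=v(\eps)$ such that
\begin{equation}
\e P_\eps(\nu,g)\leq\eps\quad\mbox{for all $N$ and all $\nu$.}
\label{pos}
\end{equation}
The supremum of this perturbation is of order $v(\eps)\sqrt N$, and no estimate of $v(\eps)$ is given.
In applications $g$ is an error term, so one wants it to be as small as possible. Our main result
is the following.

\begin{theorem}\label{Th1}{\rm (Optimal positivity principle)}
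Let $N\geq 1$ and $M\geq1$.

{\rm (a)} For each $\eps\in(0,1]$ there is a random continuous function $g:S\to[-M,M]$ such that,
for all probability measures $\nu$ on $S$ and all $\lambda\in(0,1]$,
\begin{equation}
\e P_\eps(\nu,g)^\lambda\leq\frac{L}{\lambda\sqrt{\eps M}}.
\label{main}
\end{equation}

{\rm (b)} There is a random continuous function $g:S\to[-M,M]$ that satisfies (\ref{main})
for all $\eps\in(0,1]$ at once, with $L\log(e/\eps)$ in place of $L$. In particular, for all $\nu$,
\begin{equation}
\e\int\max(-z^1\cdot z^2,0)\,d\nu_g^{\otimes2}\leq\frac{L}{\sqrt M}.
\label{mean}
\end{equation}
\end{theorem}

With $\lambda=1$ we obtain (\ref{pos}) from a perturbation bounded by $L\eps^{-3}$, whatever the dimension.
The second result shows that (\ref{main}) is sharp in each of $M$, $\eps$ and $\lambda$,
even if boundedness is relaxed to a moment condition.

\begin{theorem}\label{Th2}{\rm (Lower bound)}
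Let $0<\eps\leq1/2$, $M\geq1$ and $N\geq600M/\eps^2$. There is a distribution $Q$ on the probability
measures on the cube $\{\pm N^{-1/2}\}^N\subset S$ with the following property. If $g$ is any random function
such that $\e e^{2|g(z)|}\leq e^{2M}$ for all $z$, then for all $\lambda\in(0,1]$,
$$
\int\e P_\eps(\nu,g)^\lambda\,dQ(\nu)\geq\frac1L\min\Bigl(1,\frac{1}{\lambda\sqrt{\eps M}}\Bigr).
$$
\end{theorem}

The case $\eps=1/2$, $\lambda=1$ shows that (\ref{mean}) is sharp as well. For $v\geq1$ the perturbation
(\ref{Tal}) satisfies the hypothesis with $M=v^2$, so for small $\eps$ it cannot achieve (\ref{pos}) unless
$v\geq\eps^{-3/2}/L$.

The proofs of positivity in \cite{SG} and \cite{P07}, as well as the later ones in \cite{P11} and \cite{PB},
go through the Ghirlanda-Guerra identities \cite{GG} and are stated without rates. The argument of \cite{P07}
applies the identities to at least $\eps^{-1/\eps}$ replicas, so the value of $v(\eps)$ that one could extract from
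it is at least exponential in $1/\eps$. We are not aware of a published polynomial upper bound, or of any
published lower bound.

The perturbation in Theorem \ref{Th1} is explicit. Given $\zeta\in(0,1)$ and $s\geq0$,
let $(w_i)_{i\geq1}$ have the Poisson-Dirichlet distribution $PD(\zeta)$, recalled in Appendix A, and let
$(y_i)_{i\geq1}$ be i.i.d. standard Gaussian vectors in $\Reals^N$, independent of $(w_i)$. We call the random function
$$
z\mapsto\log\sum_{i\geq1}w_i\exp(s\,y_i\cdot z)
$$
a {\it block} with parameters $(\zeta,s)$. It is almost surely continuous on $S$, because
$\e\sum_i w_ie^{s|y_i|}<\infty$. Given $\zeta_0>0$ and nonnegative numbers $(s_k)_{k\geq0}$, we put $\zeta_k=2^k\zeta_0$ and
\begin{equation}
h=\sum_{k\geq 0:\ \zeta_k\leq1/4}h_k,
\qquad
g=\max\bigl(-M,\min(h,M)\bigr),
\label{h}
\end{equation}
where the $h_k$ are independent blocks with parameters $(\zeta_k,s_k)$, and an empty sum is zero.
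With $v=\sqrt{M/5}$, the two parts of Theorem \ref{Th1} correspond to the choices
\begin{equation}
\mbox{(a)}\quad\zeta_0=\frac1{v\sqrt\eps},\ \ s_k=\frac{v}{2^{(k+1)/2}};
\qquad\qquad
\mbox{(b)}\quad\zeta_0=\frac1v,\ \ s_k=\frac v{k+2}.
\label{par}
\end{equation}

\medskip
{\it Example (A rate in Guerra's bound for odd $p$).}
Talagrand \cite{T2} used positivity to extend Guerra's bound \cite{Guerra} to odd $p$-spin interactions, up to an
error $o(1)$. We run the same argument, in the formulation of \cite{ASS} and \cite{P07}, with (\ref{mean}).
Let $\xi(q)=\sum_{p\geq2}\beta_p^2q^p$ with $\xi(2)<\infty$, and let $\theta(q)=q\xi'(q)-\xi(q)$. Let $H_N$ be a centered
Gaussian process on $\{-1,1\}^N$ with covariance $N\xi(R)$, where $R=\sigma^1\cdot\sigma^2/N$. On a countable set,
consider random probability weights $(c_\alpha)$ and centered Gaussian processes $X_1,\ldots,X_N$ with covariance
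$\xi'(q_{\alpha\alpha'})$ and $Y$ with covariance $N\theta(q_{\alpha\alpha'})$. Here $0\leq q_{\alpha\alpha'}\leq q_{\alpha\alpha}=1$.
Take $g$ from Theorem \ref{Th1}(b), suppose that all these objects are independent, and let
$$
\varphi(t)=\frac1N\e\log\sum_{\sigma,\alpha}c_\alpha\exp\Bigl(\sqrt t\,\bigl(H_N(\sigma)+Y(\alpha)\bigr)
+\sqrt{1-t}\sum_{i\leq N}X_i(\alpha)\sigma_i+g\bigl(\sigma/\sqrt N\bigr)\Bigr).
$$
If $\la\cdot\ra_t$ is the average over two independent samples from the corresponding Gibbs measure, then
$$
\varphi'(t)=-\tfrac12\,\e\bigl\la\xi(R)-R\,\xi'(q_{\alpha^1\alpha^2})+\theta(q_{\alpha^1\alpha^2})\bigr\ra_t.
$$
The integrand is nonnegative for $R\geq0$, by convexity of $\xi$ on $[0,1]$, and it is at least $-\xi(1)|R|$ for $R<0$.
The Gibbs law of $\sigma/\sqrt N$ has the form $\nu_g$ with $\nu$ independent of $g$, so (\ref{mean}) gives
$\varphi'(t)\leq L\xi(1)/\sqrt M$. Removing $g$ changes $\varphi(t)$ by at most $M/N$. With $M=N^{2/3}$ we get
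$$
\frac1N\e\log\sum_\sigma e^{H_N(\sigma)}\leq
\frac1N\e\log\frac{\sum_\alpha c_\alpha\prod_{i\leq N}2\cosh X_i(\alpha)}{\sum_\alpha c_\alpha e^{Y(\alpha)}}
+\frac{L(1+\xi(1))}{N^{1/3}}.
$$
For a Ruelle probability cascade, the first term on the right is the Parisi functional.
\qed

{\it General remarks.}
(i) Let $M(\eps,\delta)$ be the infimum of those $M\geq1$ for which, in every dimension, some random
$g:S\to[-M,M]$ satisfies $\e P_\eps(\nu,g)\leq\delta$ for all $\nu$. Let $M'(\eps,\delta)$ be the infimum of those $M\geq1$ for which,
in every dimension and for every distribution $Q$ on measures, some non-random $g:S\to[-M,M]$ satisfies
$\int P_\eps(\nu,g)\,dQ(\nu)\leq\delta$.

\begin{corollary}\label{Cor1}
For $0<\eps\leq1/2$ and $0<\delta\leq1/L$,
$$
\frac1{L\eps\delta^2}\leq M'(\eps,\delta)\leq M(\eps,\delta)\leq\frac L{\eps\delta^2}.
$$
\end{corollary}
Thus the bound $Lv(\eps)\sqrt N$ in the non-random positivity principle of \cite{P07} (Corollary 1 there) can be replaced by
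$L\eps^{-3}$, and the exponent $3$ cannot be lowered.

(ii) Small values of $\lambda$ give more than (\ref{pos}) does. By Markov's inequality and (\ref{main}) with
$\lambda=1/t$,
$$
\p\bigl(P_\eps(\nu,g)\geq e^{-t}\bigr)\leq\frac{Lt}{\sqrt{\eps M}}\qquad\mbox{for all }t\geq1.
$$
Since $\min(1,x)\leq x^\lambda$, the union bound and (\ref{main}) with $\lambda=1/\log n$ give, for $n\geq3$,
$$
\e\,\nu_g^{\otimes n}\Bigl\{\min_{l<l'\leq n}z^l\cdot z^{l'}\leq-\eps\Bigr\}\leq\frac{L\log n}{\sqrt{\eps M}}.
$$
So positivity holds simultaneously for all pairs among $\exp o(\sqrt{\eps M})$ replicas.

(iii) The perturbation (\ref{h}) is not Gaussian, and we do not decide whether (\ref{Tal}) alone attains the optimal rate.
One may, however, add independent copies of the two perturbations. Both Theorem \ref{Th1} and the approximate Ghirlanda-Guerra identities
of \cite{P07} are uniform in $\nu$, so they then hold together.

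\medskip
{\it Sketch of the proof of Theorem \ref{Th1}.}
A block with parameters $(\zeta,s)$ turns $\nu$ into a mixture of linear tilts of $\nu$. By the invariance property
of the Poisson-Dirichlet weights \cite{Ruelle,BS}, two replicas choose different components with probability $\zeta$, whatever $\nu$ is.
Moreover, the Gaussian field of a chosen component is biased by the $\zeta$-th power of its partition function.
We show that under this bias an overlap below $-\eps$ has probability at most $\exp(-\eps\zeta^2s^2/2)$.

One block therefore gives the bound $\zeta+\exp(-\eps\zeta^2s^2/2)$, which misses the optimal rate by a logarithmic factor.
The other blocks remove this factor. If two replicas have a negative overlap, we look at the first block $k$ in which they choose different components.
Choosing different components costs a factor of order $\zeta_k$. Having a negative overlap inside one component of block $k-1$ costs an exponential factor.
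Fractional moments allow us to multiply these two costs, and the outcome is the following estimate.

\begin{theorem}\label{Th3}
For any $\zeta_0>0$ and $(s_k)$, the function $h$ in (\ref{h}) satisfies, for all $\nu$ and all $\eps,\lambda\in(0,1]$,
$$
\e P_\eps(\nu,h)^\lambda\leq\frac{288}\lambda\Bigl(\zeta_0+\sum_{k\geq0}\zeta_k\exp\bigl(-\eps\zeta_k^2s_k^2/2\bigr)\Bigr).
$$
\end{theorem}

The passage from $h$ to its truncation $g$ costs only an exponentially small error.
The interpolation in Lemma \ref{L2} below combines two known devices. Coupling two replicas with a strength that varies along the
interpolation goes back to Guerra and Toninelli \cite{GT}, and interpolation of fractional moments of a partition function
was used by Talagrand \cite{T07}.

\section{Proofs.}

We start by observing that a repulsive coupling makes two vectors negatively correlated.

\begin{lemma}\label{L1}
Let $\kappa\geq0$, and let $\alpha,\beta$ be finite measures on $S$ such that
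$e^{-\kappa z^1\cdot z^2}d\alpha(z^1)d\beta(z^2)$ is a probability measure. Its average $\la\cdot\ra$ satisfies
$$
\la z^1\cdot z^2\ra\leq\la z^1\ra\cdot\la z^2\ra.
$$
\end{lemma}
{\it Proof.}
For $\kappa=0$ there is equality, so let $\kappa>0$. Take two independent samples $(z^1,z^2)$ and $(u^1,u^2)$, and put
$T=(z^1-u^1)\cdot(z^2-u^2)$. Then
$$
\e e^{\kappa T}=\int e^{-\kappa z^1\cdot u^2}e^{-\kappa u^1\cdot z^2}\,d\alpha(z^1)d\beta(u^2)\,d\alpha(u^1)d\beta(z^2)=1.
$$
Jensen's inequality gives $\e T\leq0$, while $\e T=2\la z^1\cdot z^2\ra-2\la z^1\ra\cdot\la z^2\ra$.
\qed

\begin{lemma}\label{L2}
Let $\nu$ be a probability measure on $S$, let $s\geq0$, $\zeta\in(0,1)$ and $\eps>0$, and let
$$
Z(y)=\int e^{sy\cdot z}d\nu(z),\qquad
Z_\eps(y)=\int_{\{z^1\cdot z^2\leq-\eps\}}e^{sy\cdot(z^1+z^2)}\,d\nu(z^1)d\nu(z^2).
$$
If $y$ is a standard Gaussian vector in $\Reals^N$, then
\begin{equation}
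\e Z_\eps(y)^\zeta\leq e^{-\eps\zeta^2s^2}\bigl(\e Z(y)^\zeta\bigr)^2.
\label{key}
\end{equation}
\end{lemma}
{\it Proof.}
For $t\in[0,1]$ and $a,b\in\Reals^N$ define
$$
W=W(t,a,b)=\int\exp\bigl(s\,a\cdot z^1+s\,b\cdot z^2-t\zeta s^2\,z^1\cdot z^2\bigr)\,d\nu(z^1)d\nu(z^2),
$$
and let $\la\cdot\ra$ be the average for the probability measure on $S^2$ obtained by dividing the integrand by $W$. Differentiation gives
\begin{align*}
\partial_tW^\zeta&=-\zeta^2s^2W^\zeta\la z^1\cdot z^2\ra,\\
\sum_{i\leq N}\partial_{a_i}\partial_{b_i}W^\zeta&=\zeta s^2W^\zeta\bigl(\la z^1\cdot z^2\ra-(1-\zeta)\la z^1\ra\cdot\la z^2\ra\bigr).
\end{align*}
Let $y,y',y''$ be independent standard Gaussian vectors, and set
$$
a(t)=\sqrt t\,y+\sqrt{1-t}\,y',\qquad b(t)=\sqrt t\,y+\sqrt{1-t}\,y'',\qquad\psi(t)=\e W\bigl(t,a(t),b(t)\bigr)^\zeta.
$$
The only covariances of $(a(t),b(t))$ that depend on $t$ are $\e a_i(t)b_i(t)=t$. The function $W^\zeta$ and its derivatives grow at most
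exponentially in $(a,b)$. Hence $\psi$ is continuous on $[0,1]$ and, by Gaussian integration by parts, for $0<t<1$,
$$
\psi'(t)=\e\Bigl(\partial_t+\sum_{i\leq N}\partial_{a_i}\partial_{b_i}\Bigr)W^\zeta
=\zeta(1-\zeta)s^2\,\e\Bigl[W^\zeta\bigl(\la z^1\cdot z^2\ra-\la z^1\ra\cdot\la z^2\ra\bigr)\Bigr].
$$
Lemma \ref{L1} with $\kappa=t\zeta s^2$ shows that $\psi'(t)\leq0$. Therefore $\psi(1)\leq\psi(0)=(\e Z(y)^\zeta)^2$.
Restricting the integral to $\{z^1\cdot z^2\leq-\eps\}$ gives $W(1,y,y)\geq e^{\eps\zeta s^2}Z_\eps(y)$, and (\ref{key}) follows.
\qed

We now enlarge the configuration space so that it records the component chosen in each block. Suppose that $\zeta_0\leq1/4$, and let $n$ be the largest
index with $\zeta_n\leq1/4$. Denote the weights and the Gaussian vectors of the block $h_k$ by $w_{k,i}$ and $y_{k,i}$.
Let $G$ be the random probability measure on $S\times\mathbb N^{n+1}$ given by
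$$
G(dz,i_0,\ldots,i_n)\ \propto\ \prod_{k=0}^n\Bigl(w_{k,i_k}\exp(s_k\,y_{k,i_k}\cdot z)\Bigr)\,\nu(dz).
$$
Its marginal on $S$ is $\nu_h$. For a set $B$ of pairs of configurations we write $[B]=G^{\otimes2}(B)$, and we put
$$
A=\{z^1\cdot z^2\leq-\eps\},\qquad D_k=\{i_k^1\neq i_k^2\},\qquad\delta_k=\exp\bigl(-\eps\zeta_k^2s_k^2/2\bigr).
$$
In this notation $P_\eps(\nu,h)=[A]$.

\begin{lemma}\label{L3}
For $0\leq k\leq n$,
\begin{equation}
\e[A\setminus D_k]^{\zeta_k}\leq3\delta_k.
\label{same}
\end{equation}
If $B$ is a non-random measurable set that does not depend on the coordinates $i_k^1,i_k^2$, and if $2\zeta_k\leq\lambda\leq1$, then
\begin{equation}
\e[B\cap D_k]^\lambda\leq\frac{48\,\zeta_k}{\lambda}\,\e[B]^{\zeta_k}.
\label{split}
\end{equation}
\end{lemma}
{\it Proof.}
We prove both inequalities conditionally on the weights and vectors of all blocks other than $h_k$. Write $\zeta=\zeta_k$ and $s=s_k$.
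Let $\pi$ be the probability measure on the coordinates $(z,(i_j)_{j\neq k})$ that is defined like $G$, but with the $k$-th factor omitted.
It is fixed by the conditioning. For $y\in\Reals^N$ let
$$
Z(y)=\int e^{sy\cdot z}\,d\pi,\qquad d\mu_y=\frac{e^{sy\cdot z}}{Z(y)}\,d\pi.
$$
Under $G$, the event $\{i_k=i\}$ has probability proportional to $w_{k,i}Z(y_{k,i})$, and given this event the other coordinates have law $\mu_{y_{k,i}}$.

Relabel the values of $i_k$ in decreasing order of their probabilities. This does not affect the sets $A$, $B$ and $D_k$.
Call the ordered probabilities $w_i$ and the corresponding conditional laws $\mu_i$. By Lemma \ref{LA}(i), the sequence $(w_i)$ has law $PD(\zeta)$,
and the $\mu_i$ are i.i.d. and independent of $(w_i)$. Their law is given by
$$
\e f(\mu_1)=\frac{\e\bigl[Z(y)^\zeta f(\mu_y)\bigr]}{\e Z(y)^\zeta},
$$
where $y$ is standard Gaussian.

Define $Z_\eps$ as in Lemma \ref{L2}, with the marginal of $\pi$ on $S$ in the role of $\nu$. Then $\mu_y^{\otimes2}(A)=Z_\eps(y)/Z(y)^2$.
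By the Cauchy-Schwarz inequality and (\ref{key}),
$$
\e\mu_1^{\otimes2}(A)^{\zeta}\leq\e\mu_1^{\otimes2}(A)^{\zeta/2}=\frac{\e Z_\eps(y)^{\zeta/2}}{\e Z(y)^\zeta}
\leq\frac{\bigl(\e Z_\eps(y)^{\zeta}\bigr)^{1/2}}{\e Z(y)^\zeta}\leq\delta_k.
$$
Since $[A\setminus D_k]=\sum_iw_i^2\mu_i^{\otimes2}(A)$ and $x\mapsto x^\zeta$ is subadditive, Lemma \ref{LA}(ii) gives
$$
\e[A\setminus D_k]^\zeta\leq\delta_k\,\e\sum_iw_i^{2\zeta}\leq3\delta_k.
$$
This is (\ref{same}).

For (\ref{split}), let $b_{ij}=(\mu_i\otimes\mu_j)(B)\in[0,1]$. For $i\neq j$ these variables have the same law, and they are independent of the weights. We have
$$
[B\cap D_k]=\sum_{i\neq j}w_iw_jb_{ij}\qquad\mbox{and}\qquad[B]\geq w_1w_2b_{12}.
$$
Using Lemma \ref{LA}(ii) and $b_{12}^\lambda\leq b_{12}^\zeta$, we obtain
$$
\e[B\cap D_k]^\lambda\leq\e b_{12}^\lambda\ \e\sum_{i\neq j}(w_iw_j)^\lambda\leq\frac{12\zeta}\lambda\,\e b_{12}^\zeta
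$$
and
$$
\e[B]^\zeta\geq\e(w_1w_2)^\zeta\ \e b_{12}^\zeta\geq\frac14\,\e b_{12}^\zeta.
$$
Together these give (\ref{split}).
\qed

{\it Proof of Theorem \ref{Th3}.}
If $\zeta_0>1/4$ or $\lambda<2\zeta_0$, the claimed bound exceeds $1$. Otherwise, let $m$ be the largest $k\leq n$ with $2\zeta_k\leq\lambda$.
If $m<n$ then $\zeta_m>\lambda/4$, and if $m=n$ then $\zeta_m>1/8$. In both cases $\zeta_m\geq\lambda/8$.
Sorting the pairs in $A$ by the first $k\leq m$, if any, for which $i_k^1\neq i_k^2$, we see that
$$
A\subseteq D_0\ \cup\ \bigcup_{k=1}^m\bigl((A\setminus D_{k-1})\cap D_k\bigr)\ \cup\ (A\setminus D_m).
$$
Taking for $B$ the whole space in (\ref{split}) gives $\e[D_0]^\lambda\leq48\zeta_0/\lambda$. For $1\leq k\leq m$ we apply (\ref{split})
with $B=A\setminus D_{k-1}$. Since $[B]^{\zeta_k}\leq[B]^{\zeta_{k-1}}$, inequality (\ref{same}) yields
$$
\e\bigl[(A\setminus D_{k-1})\cap D_k\bigr]^\lambda\leq\frac{48\zeta_k}\lambda\cdot3\delta_{k-1}=\frac{288}\lambda\,\zeta_{k-1}\delta_{k-1}.
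$$
Finally, $\zeta_m\leq\lambda\leq8\zeta_m$, so (\ref{same}) also gives
$$
\e[A\setminus D_m]^\lambda\leq3\delta_m\leq\frac{24}\lambda\,\zeta_m\delta_m.
$$
By subadditivity of $x\mapsto x^\lambda$, the sum of these bounds dominates $\e[A]^\lambda$.
\qed

{\it Proof of Theorem \ref{Th1}.}
{\it Step 1.} We first compare $g$ with $h$. For both choices in (\ref{par}) we have $\sum_ks_k^2\leq v^2$, where $M=5v^2$.
If $\beta\leq0$ or $\beta\geq1$, the function $x\mapsto x^\beta$ is convex, so
$e^{\beta h_k(z)}\leq\sum_iw_{k,i}\exp(\beta s_k\,y_{k,i}\cdot z)$. As the blocks are independent,
\begin{equation}
\e e^{\beta h(z)}\leq e^{\beta^2v^2/2}\qquad\mbox{for all $z\in S$ and $\beta\notin(0,1)$.}
\label{mom}
\end{equation}
Let
$$
\eta=\frac{\int|e^h-e^g|\,d\nu}{\int e^h\,d\nu}.
$$
The densities of $\nu_h$ and $\nu_g$ are at distance at most $2\eta$ in $L^1(\nu)$. Hence
$P_\eps(\nu,g)\leq P_\eps(\nu,h)+4\eta$.

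The definition of $g$ gives $|e^h-e^g|\leq e^{-M}(1+e^{2h})$, and Jensen's inequality gives
$(\int e^hd\nu)^{-1}\leq\int e^{-h}d\nu$. By H\"older's inequality and (\ref{mom}) with $\beta=\pm3$, we have
$\e e^{2h(z)-h(z')}\leq e^{9v^2/2}$ for all $z,z'\in S$. It follows that
$$
\e\eta\leq e^{-5v^2}\bigl(e^{v^2/2}+e^{9v^2/2}\bigr)\leq2e^{-M/10}.
$$
Thus $\e(4\eta)^\lambda\leq8e^{-\lambda M/10}\leq80/(\lambda M)$, and Theorem \ref{Th3} gives
\begin{equation}
\e P_\eps(\nu,g)^\lambda\leq\frac{288\,\zeta_0}\lambda\,(1+\Sigma)+\frac{80}{\lambda M},
\qquad
\Sigma=\sum_{k\geq0}2^k\exp\bigl(-\eps\zeta_k^2s_k^2/2\bigr).
\label{sum}
\end{equation}
Note that $1/M\leq1/\sqrt{\eps M}$.

{\it Step 2.} With choice (a), $\zeta_0=\sqrt{5/(\eps M)}$ and $\eps\zeta_k^2s_k^2=2^{k-1}$. So $\Sigma$ is an absolute constant, and (\ref{sum}) proves part (a).

{\it Step 3.} With choice (b), $\zeta_0=\sqrt{5/M}$ and $\eps\zeta_k^2s_k^2=\eps4^k/(k+2)^2$. Let $\ell=\log(e/\eps)$, and let $k_0\geq0$
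be the smallest integer with $2^{k_0}\geq\ell/\sqrt\eps$. Then $k_0+2\leq L\ell$. We use $e^{-x}\leq1$ for the terms with $k<k_0$ and $e^{-x}\leq1/x$ for the others:
$$
\Sigma\leq2^{k_0}+\frac2\eps\sum_{k\geq k_0}\frac{(k+2)^2}{2^k}\leq2^{k_0}+\frac{L(k_0+2)^2}{\eps\,2^{k_0}}\leq\frac{L\ell}{\sqrt\eps}.
$$
By (\ref{sum}), this proves the first claim of part (b). The left side of (\ref{mean}) equals $\int_0^1\e P_\eps(\nu,g)\,d\eps$,
and $\eps^{-1/2}\log(e/\eps)$ is integrable on $(0,1]$, so (\ref{mean}) follows.
\qed

For the lower bound we use three standard facts, all of which can be found in \cite{BLM}. The first is the entropy inequality
\begin{equation}
\int f\,d\mu\leq K(\mu|\nu)+\log\int e^f\,d\nu,\qquad\mbox{where }K(\mu|\nu)=\int\log\frac{d\mu}{d\nu}\,d\mu.
\label{ent}
\end{equation}
The second is Hoeffding's bound: if $\sigma\in\{-1,1\}^N$ has independent coordinates, then
\begin{equation}
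\e\exp\bigl(a\cdot(\sigma-\e\sigma)\bigr)\leq e^{|a|^2/2}\qquad\mbox{for all }a\in\Reals^N.
\label{hoef}
\end{equation}
The third is the Efron-Stein inequality: if $x$ is uniform on $\{-1,1\}^N$ and $x^{(i)}$ is $x$ with the $i$-th sign reversed, then
\begin{equation}
{\rm Var}\,F(x)\leq\frac12\sum_{i\leq N}\e\max\bigl(F(x^{(i)})-F(x),0\bigr)^2.
\label{ES}
\end{equation}

{\it Proof of Theorem \ref{Th2}.}
The measure $\nu$ will consist of two diffuse clusters with opposite centers. We show that $g$ typically changes the logarithm of the ratio of
their masses by at most $L\sqrt{\eps M}$.

We identify $\sigma\in\{-1,1\}^N$ with $\sigma/\sqrt N\in S$. Let $\rho=\sqrt{3\eps/2}$, so that $\rho^2\leq3/4$, and let $T=80\sqrt{\eps M}$.
For $x\in\{-1,1\}^N$ and $b\in\Reals$ define
$$
\nu^x(\sigma)=\prod_{i\leq N}\frac{1+\rho x_i\sigma_i}2,\qquad\nu^{x,b}=\frac{e^b\nu^x+\nu^{-x}}{e^b+1}.
$$
Let $Q$ be the law of $\nu^{x,b}$ when $x$ is uniform on $\{-1,1\}^N$ and $b$ is uniform on $[-2T,2T]$. We take $x$, $b$ and $g$ independent, and write
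$$
F(x)=\log\int e^g\,d\nu^x,\qquad\mu^x=(\nu^x)_g,\qquad K(x)=K(\mu^x|\nu^x),\qquad\Delta=F(x)-F(-x).
$$

{\it Step 1.} Two applications of Jensen's inequality give
$$
K(x)\leq\log\int e^{2g}\,d\nu^x-2F(x)\leq\log\int e^{2g}\,d\nu^x-2\int g\,d\nu^x.
$$
The hypothesis implies $\e e^{2g(z)}\leq e^{2M}$ and $\e|g(z)|\leq M$, so $\e K(x)\leq4M$.

Let $a(x)=\int\sigma\,d\mu^x(\sigma)-\rho x$. Applying (\ref{ent}) to $f(\sigma)=a(x)\cdot(\sigma-\rho x)$ and then (\ref{hoef}), we get
$|a(x)|^2\leq K(x)+|a(x)|^2/2$. That is, $|a(x)|^2\leq2K(x)$. Next,
$$
\frac{\nu^{x^{(i)}}(\sigma)}{\nu^x(\sigma)}=\frac{1-\rho x_i\sigma_i}{1+\rho x_i\sigma_i}=1-\frac{2\rho x_i}{1-\rho^2}\,(\sigma_i-\rho x_i).
$$
Integrating this identity with respect to $\mu^x$ shows that
$$
F(x^{(i)})-F(x)=\log\Bigl(1-\frac{2\rho x_i}{1-\rho^2}\,a_i(x)\Bigr)\leq8\rho\,|a_i(x)|.
$$
For fixed $g$, inequality (\ref{ES}) now bounds the variance of $F$ in $x$ by $32\rho^2\,\e_x|a(x)|^2\leq96\,\eps\,\e_xK(x)$.
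Since $x$ and $-x$ have the same law, $\e_x\Delta^2$ is at most four times this variance. Hence
$$
\e\Delta^2\leq1536\,\eps M\leq T^2/4.
$$
By Markov's inequality, the event
$$
\Omega=\bigl\{|\Delta|\leq T\bigr\}\cap\bigl\{K(x)+K(-x)\leq32M\bigr\},
$$
which depends only on $(x,g)$, has probability at least $1/2$.

{\it Step 2.} Let $C=\{\sigma^1\cdot\sigma^2/N>-\eps\}$. Under $\nu^x\otimes\nu^{-x}$ the signs $\sigma_i^1\sigma_i^2$ are independent with mean $-3\eps/2$.
Therefore (\ref{hoef}) and Chernoff's bound give $(\nu^x\otimes\nu^{-x})(C)\leq e^{-N\eps^2/8}$.
We apply (\ref{ent}) to the function equal to $N\eps^2/8$ on $C$ and to zero elsewhere. On $\Omega$ this gives
$$
(\mu^x\otimes\mu^{-x})(C)\leq\frac{8\,(32M+\log2)}{N\eps^2}\leq\frac12,
$$
by the assumption on $N$.

{\it Step 3.} We have $(\nu^{x,b})_g=r\mu^x+(1-r)\mu^{-x}$, where $r/(1-r)=e^{b+\Delta}$. By Step 2, on $\Omega$,
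$$
P_\eps(\nu^{x,b},g)\geq r(1-r)\geq\frac14\,e^{-|b+\Delta|}.
$$
Given $(x,g)\in\Omega$, the variable $b+\Delta$ is uniform on an interval of length $4T$ that contains $[-T,T]$. Therefore
$$
\e P_\eps(\nu^{x,b},g)^\lambda\geq\frac12\cdot\frac14\cdot\frac1{4T}\int_{-T}^Te^{-\lambda|u|}\,du
=\frac{1-e^{-\lambda T}}{16\lambda T}\geq\frac1{32}\min\Bigl(1,\frac1{\lambda T}\Bigr),
$$
as claimed.
\qed

{\it Proof of Corollary \ref{Cor1}.}
The last inequality is Theorem \ref{Th1}(a) with $\lambda=1$. If a random $g$ satisfies $\e P_\eps(\nu,g)\leq\delta$ for all $\nu$,
then by Fubini's theorem some realization of it satisfies $\int P_\eps(\nu,g)\,dQ(\nu)\leq\delta$. This gives the middle inequality.
Finally, let $M$ be admissible in the definition of $M'(\eps,\delta)$. Theorem \ref{Th2}, in a large enough dimension, gives
$L_0\delta\geq\min(1,1/\sqrt{\eps M})$ for an absolute constant $L_0$. When $\delta<1/L_0$, this forces $M\geq1/(L_0^2\eps\delta^2)$.
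\qed

\appendix

\section{Poisson-Dirichlet weights.}

Let $u_1>u_2>\cdots$ be the points of a Poisson process on $(0,\infty)$ with intensity
$$
\Lambda(du)=\frac{\zeta}{\Gamma(1-\zeta)}\,u^{-1-\zeta}\,du.
$$
The sum $U=\sum_iu_i$ is finite, and $\e e^{-tU}=e^{-t^\zeta}$. The law of the sequence $w_i=u_i/U$ is denoted by $PD(\zeta)$.
It does not change if $\Lambda$ is multiplied by a constant. Part (i) below is the invariance property of \cite{Ruelle,BS},
and part (ii) follows from classical moment formulas (see Chapter 2 of \cite{PB} for background). We include the short proofs.

\begin{lemma}\label{LA}
Let $0<\zeta\leq1/4$.

{\rm (i)} Let $(y_i)$ be i.i.d. with law $\gamma$ and independent of $(w_i)$, and let $Z$ be a positive $\gamma$-integrable function.
Arrange the pairs $\bigl(w_iZ(y_i)/\sum_jw_jZ(y_j),\,y_i\bigr)$ in decreasing order of the first coordinate. Then the first coordinates have law
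$PD(\zeta)$. The second coordinates are independent of them, and are i.i.d. with law $Z^\zeta d\gamma/\int Z^\zeta d\gamma$.

{\rm (ii)} For $2\zeta\leq\lambda\leq1$,
$$
\e\sum_iw_i^{2\zeta}\leq3,\qquad\e\sum_{i\neq j}(w_iw_j)^\lambda\leq\frac{12\zeta}\lambda,\qquad\e(w_1w_2)^\zeta\geq\frac14.
$$
\end{lemma}
{\it Proof.}
(i) By the marking and mapping theorems, the points $(u_iZ(y_i),y_i)$ form a Poisson process with intensity
$\Lambda(du)\,Z(y)^\zeta\gamma(dy)$. This is the product of a constant multiple of $\Lambda$ and the stated law, which proves (i).

(ii) For $a>\zeta$ put $c(a)=\Gamma(a-\zeta)/\Gamma(1-\zeta)$, so that $\int u^ae^{-tu}\Lambda(du)=c(a)\,\zeta\,t^{\zeta-a}$.
The identity $U^{-a}=\Gamma(a)^{-1}\int_0^\infty t^{a-1}e^{-tU}dt$ and the Mecke formula give
\begin{align*}
\e\sum_iw_i^a&=\frac{c(a)}{\Gamma(a)}\int_0^\infty\zeta\,t^{\zeta-1}e^{-t^\zeta}dt=\frac{c(a)}{\Gamma(a)},\\
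\e\sum_{i\neq j}(w_iw_j)^a&=\frac{c(a)^2}{\Gamma(2a)}\int_0^\infty\zeta^2\,t^{2\zeta-1}e^{-t^\zeta}dt=\frac{\zeta\,c(a)^2}{\Gamma(2a)}.
\end{align*}
We have $1\leq\Gamma(x)\leq1/x$ on $(0,1]$, so $c(a)\leq2/a$ for $2\zeta\leq a\leq1$. Also $1/\Gamma(x)\leq3x/2$ for all $x>0$.
The first two bounds follow by taking $a=2\zeta$ and $a=\lambda$.

For the third, note that the points $u_i^{-\zeta}$ form a homogeneous Poisson process on $(0,\infty)$. Hence $V=(w_2/w_1)^\zeta$ is uniform on $[0,1]$.
Moreover,
$$
(w_1w_2)^\zeta=w_1^{2\zeta}V\geq w_1V\geq V-(1-w_1).
$$
The first moment formula with $a=2$ gives $\e w_1\geq\e\sum_iw_i^2=1-\zeta$. So $\e(w_1w_2)^\zeta\geq1/2-\zeta\geq1/4$.
\qed

\end{document}
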